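# The Cost of Depth in Bayesian Optimization of Nested Grey-Box Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the difficulty of optimizing a nested grey-box function grows with the number $m$ of its elementary functions. The regret bound of Xu, Jiang, Svetozarevic and Jones contains a factor that can be exponential in $m$. Their algorithm learns from separate evaluations of the black boxes. It also runs the whole system at every step, but uses no measurement from that run. We ask what such measurements are worth, and answer the question for analytic elementary functions, which include black boxes with squared exponential kernels. With only separate evaluations, or only noisy measurements of the intermediate variables, the minimax regret stays linear for $e^{\Omega(m)}$ steps. With both, it stays linear for $e^{\Theta(m/\log m)}$ steps, and the depth enters only additively: regret $e^{O(m/\log m)}+T^{1/2+o(1)}$ is achievable. The upper bound rests on a low-degree approximation lemma for deep analytic compositions. We extend it to constrained problems. We also show that with $P\le m/\log^2m$ unknown parameters the threshold is $e^{\Theta(\sqrt{Pm})}$.

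## 1 Introduction

We consider objectives computed by a network of $m$ elementary functions, some known (*white-box*) and some unknown (*black-box*). Xu et al. [1] gave an optimistic algorithm for such objectives with cumulative regret $O(\sum_iA_i\gamma_{i,T}\sqrt T)$, where $\gamma_{i,T}$ is the information gain of black box $i$. Two features of their result motivate this paper.

- The constants $A_i$ contain products of Lipschitz constants along the network. They can be exponential in the depth even if every variable stays in $[-1,1]$.
- Each step performs two experiments: a run of the whole system, and a separate evaluation of each black box. Only the second is used for learning.

Can noisy measurements taken during the run remove the exponential factor? An error that is amplified on its way to the output must become visible somewhere. However, the model of [1] has no process noise, so the network can carry out a long and exact computation below the noise level of the sensors.

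For analytic functions, this hidden computation is slow. With $T$ samples, a hidden signal must be polynomially small in $T$. Squaring it makes it much smaller, and restoring its size takes about $\log T$ layers. This suggests that the network can only hide polynomials of degree $e^{\Theta(m/\log T)}$. We prove that this is so. Our contributions are the following.

- **Upper bound.** For networks of depth $H\le m$, an optimistic algorithm using both experiments has regret at most $\sqrt T\,(m+\log T)^{\exp(C(1+H/\log T))}$ (Theorem 7.3).
- **Matching lower bound.** For $T\le e^{cm}$, the minimax regret is, up to a constant factor,
$$\min\Big\{T,\ \sqrt T\;m^{\exp(\Theta(m/\log T))}\Big\}.$$
Small average regret therefore takes $e^{\Theta(m/\log m)}$ steps (Theorem 8.2).
- **Both experiments are needed.** Either one alone requires $e^{\Omega(m)}$ steps. With the data used in [1], an exponential factor in front of $\sqrt T$ is unavoidable (Theorem 8.3).
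- **Extensions.** We treat constraints, determine the threshold for few unknown parameters, and show that finite smoothness cannot replace analyticity.

These are statistical results. The algorithm is not computationally efficient, and the constants in the exponents are not optimized.

## 2 Related work

Bayesian optimization of function networks was introduced in [2]. Buathong et al. [3] added evaluations of individual nodes and showed their benefit experimentally. The finite-time guarantees for grey-box functions [1], cascades [4] and causal models [5, 6] have constants that grow at least exponentially with the depth in the worst case.

Varici et al. [7] prove a lower bound that is exponential in the depth for linear causal bandits. Their variables carry process noise and are not confined to a fixed range. In control, Kakade et al. [8] obtain regret polynomial in the episode length. Their argument uses Gaussian process noise and exact state observations, neither of which is available here. Table 1 compares the guarantees.

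| Work | Process noise | Data used | Effect of depth |
|---|---|---|---|
| Cascade BO [4], main setting | no | exact intermediate values | at least exponential factor |
| Causal BO and bandits [5, 6] | yes | exact intermediate values | exponential factor |
| Nonlinear control [8] | Gaussian | exact states | polynomial factor |
| Grey-box BO [1] | no | separate evaluations | exponential factor |
| This paper (analytic functions) | no | separate evaluations and noisy intermediate values | additive $e^{\Theta(m/\log m)}$, tight |

*Table 1. Dependence on depth in related settings.*

Several of our tools are borrowed. The least-squares confidence sets and the counting argument in Lemma 7.2 follow the eluder dimension analysis of Russo and Van Roy [9], combined with a barycentric spanner [10]. Our main lower bound embeds a polynomial bandit of the kind studied by Huang et al. [11], and the term *burn-in* is used as in [11, 12]. Iterated folding maps are familiar from depth separation [13], and combination locks from reinforcement learning. The new ingredients are Lemma 7.1 and the construction showing that its degree bound has the right form. To our knowledge, the optimal dependence on $m$ had not been determined for this model.

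## 3 Grey-box modelling

We use the representation of [1], with shifted indices. The input $x$ lies in a compact set $\mathcal X\subset[-1,1]^n$, and
$$z_i=\phi_i(s_i)\quad(i\in[m]),\qquad f(x)=z_m,$$
where $s_i$ is a known subvector of $(x,z_1,\dots,z_{i-1})$. The functions with $i\in\mathcal I_{\mathcal B}$ are black boxes. The others are known.

The variables $z_i$ are the nodes of a directed acyclic graph. The *level* of a node is the number of nodes on a longest path ending at it. The *depth* $H\le m$ is the largest level.

A *model* is a tuple $\psi=(\psi_i)_{i\in\mathcal I_{\mathcal B}}$ of candidate black boxes, and $z(x,\psi)$ is the vector of node values it produces. The true model is $\phi$.

## 4 Problem formulation

Let $x^*$ minimize $f$ over $\mathcal X$. Given $T\ge3$, the aim is to keep
$$R_T=\sum_{t=1}^T\big(f(x^t)-f(x^*)\big)$$
small. For $a>1$, let $E_a\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $a$.

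**Assumption 4.1.** Each black box has at most $r$ inputs. The true model lies in a known set $\mathcal F$, and $z(x,\psi)\in[-1,1]^m$ for all $x\in\mathcal X$ and $\psi\in\mathcal F$.

**Assumption 4.2.** There are $\rho>1$ and $M\ge1$ with the following property. Every white box, and every component of every $\psi\in\mathcal F$, is real on real inputs, and is holomorphic and bounded by $M$ when its inputs range over $E_{\rho^8}$.

**Assumption 4.3.** At step $t$ the learner receives two kinds of data.

- *Separate evaluations:* the value of each black box at one chosen point with coordinates in $[-1,1]$.
- *Run measurements:* the vector $z(x^t,\phi)$ of all node values.

Each observed value carries independent, centred, $\sigma$-sub-Gaussian noise. The noise does not propagate through the network.

**Remark 4.1.** The reproducing kernel Hilbert space (RKHS) of the kernel $e^{-(s-s')^2/2}$ has the orthonormal basis $s^je^{-s^2/2}/\sqrt{j!}$, $j\ge0$ [14]. By Cauchy–Schwarz, a function of norm $B$ is entire and bounded by $Be^{(\operatorname{Im}s)^2}$. The same argument applies to several inputs and other length scales. Assumption 4.2 thus covers squared exponential RKHS balls, as well as those of linear and polynomial kernels. It allows expanding maps such as $s\mapsto2s$.

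Throughout, $c,C,T_1$ are positive constants depending only on $(r,\rho,M,\sigma)$, and $c,C$ may change from line to line. No constant depends on $n$ or on the number of inputs of a white box.

## 5 Learning of the black-box functions

Until Theorem 7.3, we assume $T\ge\max\{m,T_1\}$ with $T_1$ sufficiently large.

### 5.1 Perturbations of a model

Let $\chi_\alpha$ be the tensor Chebyshev polynomial with multi-index $\alpha$, and let $|\alpha|=\sum_j\alpha_j$. We have $|\chi_\alpha|\le\rho^{|\alpha|}$ for inputs in $E_\rho$. Each black box has an expansion $\psi_i=\sum_\alpha\psi_{i,\alpha}\chi_\alpha$ with
$$\psi_{i,\alpha}=2^{\|\alpha\|_0}\int\psi_i\chi_\alpha\,d\mu,\qquad|\psi_{i,\alpha}|\le2^rM\rho^{-8|\alpha|}.\tag{1}$$
Here $\mu$ is the product arcsine distribution and $\|\alpha\|_0$ counts nonzero entries. This is the classical coefficient bound [15, Theorem 8.1], applied in each variable.

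For a real or complex array $v=(v_{i,\alpha})_{i\in\mathcal I_{\mathcal B},\alpha}$, put
$$\|v\|=\max_i\sum_\alpha|v_{i,\alpha}|\rho^{2|\alpha|},\qquad v_i=\sum_\alpha v_{i,\alpha}\chi_\alpha,$$
with $v_i=0$ for white boxes. Fix $b\in(0,1]$ such that $E_\rho$ contains the closed disc of radius $b$ around each point of $[-1,1]$. Set $L=1+2M/b$.

Fix $x$ and let $z=z(x,\phi)$. Write $s_i(u)$ for the input of node $i$ when the earlier nodes have values $z+u$, and let $F_i(u)=\phi_i(s_i(u))-z_i$. The deviation $u=u(x,v)$ caused by the perturbation $v$ is given by
$$u_i=F_i(u)+v_i(s_i(u)),\tag{2}$$
as long as the inputs stay in $E_\rho$. For $\psi\in\mathcal F$ we have $u(x,\psi-\phi)=z(x,\psi)-z(x,\phi)$.

Since $F_i(0)=0$ and $|F_i|\le2M$, the Schwarz lemma on complex lines gives
$$|F_i(u)|\le(L-1)a\quad\text{if }|u_j|\le a\le b\text{ for all parents }j\text{ of }i.\tag{3}$$
Induction on the level then gives
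$$\|u(x,v)\|_\infty\le L^H\|v\|\quad\text{if }\|v\|\le bL^{-H}.\tag{4}$$

Let $\mathcal N\subset\mathcal F$ be a maximal set with pairwise distances greater than $\epsilon_0=bL^{-H}/T$. Drop the coefficients of a model with $|\alpha|>C\log(1/\epsilon_0)$, and round the others to multiples of a sufficiently high fixed power of $\epsilon_0$. By (1), this moves the model by less than $\epsilon_0/2$. Counting the possible results gives
$$\log|\mathcal N|\le Cm(m+\log T)^{r+1}.\tag{5}$$
By maximality and (4), some $\phi^\circ\in\mathcal N$ satisfies
$$\|\phi^\circ-\phi\|\le1/T,\qquad\sup_x\|z(x,\phi^\circ)-z(x,\phi)\|_\infty\le1/T.\tag{6}$$

### 5.2 Confidence sets

In each of the first $T_0=\lceil\sqrt T\rceil$ steps, evaluate black box $i$ at an independent point $\bar s_i^t\sim\mu$, and call the result $\tilde y_i^t$. Define
$$\hat\phi_{i,\alpha}=\frac{2^{\|\alpha\|_0}}{T_0}\sum_{t\le T_0}\tilde y_i^t\chi_\alpha(\bar s_i^t),\qquad\tau=T^{-2/9},\qquad\eta=T^{-1/10}.$$
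Let $\mathcal N_0$ consist of the $\psi\in\mathcal N$ with $|\psi_{i,\alpha}-\hat\phi_{i,\alpha}|\le2\tau$ for all $i$ and all $|\alpha|\le\log_\rho T$.

For $t>T_0$, let $\tilde z^t$ be the run measurement. Set $\kappa=4\sigma^2\log(2T|\mathcal N|)$ and $\beta=8\kappa+7$, and define
$$\mathcal L_t(\psi)=\sum_{T_0<s<t}\|\tilde z^s-z(x^s,\psi)\|_2^2,\qquad\mathcal C_t=\Big\{\psi\in\mathcal N_0:\mathcal L_t(\psi)\le\min_{\mathcal N_0}\mathcal L_t+2\kappa+2\Big\}.$$

**Lemma 5.1.** *With probability at least $1-2/T$, the following hold for all $T_0<t\le T$. First, $\phi^\circ\in\mathcal C_t$. Second, every $\psi\in\mathcal C_t$ satisfies*
$$\|\psi-\phi\|\le\eta,\qquad\mathcal E_t(\psi):=\sum_{T_0<s<t}\|u(x^s,\psi-\phi)\|_2^2\le\beta.$$

*Proof.* Each $\hat\phi_{i,\alpha}$ averages $T_0$ independent sub-Gaussian variables with mean $\phi_{i,\alpha}$ and constant parameter. All the estimates used in $\mathcal N_0$ are therefore accurate to within $\tau$, except with probability $Cm(\log T)^re^{-cT^{1/18}}\le1/T$.

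On this event, $\phi^\circ\in\mathcal N_0$ by (6). For $\psi\in\mathcal N_0$, the difference $v=\psi-\phi$ satisfies $|v_{i,\alpha}|\le3\tau$ for every $\alpha$; for $|\alpha|>\log_\rho T$ this follows from (1). Taking the geometric mean with (1) gives $|v_{i,\alpha}|\le C\sqrt\tau\rho^{-4|\alpha|}$. Hence $\|v\|\le CT^{-1/9}\le\eta$.

Let $\xi^s$ be the noise in $\tilde z^s$. Then
$$\mathcal L_t(\psi)-\mathcal L_t(\phi)=\mathcal E_t(\psi)-2Z_t(\psi),\qquad Z_t(\psi)=\sum_{T_0<s<t}\langle\xi^s,u(x^s,\psi-\phi)\rangle.$$
The processes $\exp(\pm Z_t/(2\sigma^2)-\mathcal E_t/(8\sigma^2))$ are supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\tfrac12\mathcal E_t(\psi)-\kappa\le\mathcal L_t(\psi)-\mathcal L_t(\phi)\le\tfrac32\mathcal E_t(\psi)+\kappa$$
for all $t$ and all $\psi\in\mathcal N$. By (6), $\mathcal E_t(\phi^\circ)\le m/T\le1$, so $\phi^\circ\in\mathcal C_t$. Comparing any $\psi\in\mathcal C_t$ with $\phi^\circ$ gives $\frac12\mathcal E_t(\psi)-\kappa\le3\kappa+\frac72$, as required. ∎

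## 6 Algorithm

**Algorithm 1.** Optimization with separate evaluations and run measurements.

1. For $t\le T_0$, choose any $x^t$ and make the separate evaluations of Section 5.2. Form $\mathcal N_0$.
2. For $t=T_0+1,\dots,T$:
   - choose $(x^t,\psi^t)$ minimizing $z_m(x,\psi)$ over $\mathcal X\times\mathcal C_t$;
   - run the system at $x^t$, record $\tilde z^t$ and update the confidence set.

If $\mathcal N_0$ is empty, the algorithm plays arbitrarily.

## 7 Analysis

The usual discrepancy bound (4) loses a factor $L^H$. The next lemma replaces it. It says that, until some node deviates by more than $\eta$, the deviations are close to low-degree polynomials in the perturbation.

Let $\ell$ be the largest integer for which $\Lambda=12L^\ell$ satisfies $\Lambda^2\eta\le b$. Since $T\ge T_1$, we have $\ell\ge c\log T$ and $T^{1/25}\le\Lambda\le T^{1/20}$. Put
$$N=\lceil\log_\rho\Lambda\rceil,\qquad D=25\cdot2^{\lfloor H/\ell\rfloor}\le e^{C(1+H/\log T)}.\tag{7}$$
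For each level $p$, define the set of complex perturbations
$$S_p(x)=\{v:\|v\|\le\eta,\ |u_j(x,v)|\le\eta\text{ for all nodes }j\text{ of level less than }p\}.$$
These sets decrease with $p$. On $S_p(x)$, recursion (2) is well defined up to level $p$.

**Lemma 7.1 (Low-degree discrepancy).** *Let $x\in\mathcal X$ and let node $i$ have level $p$. There is a real polynomial $Q_{x,i}$ of degree at most $D$, in the variables $v_{j,\alpha}$ with $|\alpha|<DN$, such that*
$$|u_i(x,v)-Q_{x,i}(v)|\le1/T\ \text{ for }v\in S_p(x),\qquad|Q_{x,i}(v)|\le L^{HD}\ \text{ for }\|v\|\le\eta.$$

*Proof.* We suppress $x$. Give $v_{j,\alpha}$ the weight $w(\alpha)=1+\lfloor|\alpha|/N\rfloor$. Say that a formal series
$$U(\zeta)=\sum_{a\ge1}W_a(v)\zeta^a$$
has *slope* $g$ if each $W_a$ is a real polynomial of weighted degree at most $ga$. Real linear combinations and products of such series again have slope $g$. Put
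$$\Gamma=2\Lambda\eta L^\ell=\Lambda^2\eta/6\le b.$$

We prove the following claim by induction on $p$.

*Claim.* Write $p=j\ell+k$ with $j\ge0$ and $1\le k\le\ell$. Every node $i$ of level at most $p$ has a series $U_i$ of slope $2^j$ such that, for all $v\in S_p$, the series converges on $|\zeta|<\Lambda$ and
$$U_i(1)=u_i(v),\qquad\sup_{|\zeta|<\Lambda}|U_i(\zeta)|\le2\Lambda\eta L^k.$$

*Step 1: regrouping.* We first show that the nodes of level less than $p$ have such series with the smaller bound $2\Lambda\eta L^{k-1}$. This is vacuous for $p=1$, and it is the induction hypothesis for $k>1$.

Let $k=1$ and $j\ge1$. By induction, such a node has a series $U$ of slope $g=2^{j-1}$ bounded by $\Gamma$. For $v\in S_p$ we also know that $|U(1)|\le\eta$. Write
$$U=W_1\zeta+W_2\zeta^2+Y(\zeta),\qquad\tilde U=(W_1+W_2)\zeta+Y(\zeta)/\zeta.$$
Then $\tilde U(1)=U(1)$. The coefficient of $\zeta^a$ in $\tilde U$ has weighted degree at most $g(a+1)\le2ga$, so $\tilde U$ has slope $2^j$.

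Cauchy's estimates give $|Y|\le3\Gamma$ on the disc. Since $Y$ vanishes to order three, the Schwarz lemma gives $|Y(\zeta)|\le3\Gamma|\zeta/\Lambda|^3$. Using $W_1+W_2=U(1)-Y(1)$, we obtain
$$|\tilde U(\zeta)|\le\Lambda\Big(\eta+\frac{3\Gamma}{\Lambda^3}\Big)+\frac{3\Gamma}{\Lambda}=\Lambda\eta+\frac\eta2+\frac{\Lambda\eta}2\le2\Lambda\eta.$$
Replace $U$ by $\tilde U$. Doubling the slope has cancelled the growth over $\ell$ levels.

*Step 2: propagation.* For a node $i$ of level $p$, let $U$ now denote the vector of its parents' series. Define
$$U_i(\zeta)=F_i(U(\zeta))+\sum_\alpha v_{i,\alpha}\zeta^{w(\alpha)}\chi_\alpha\big(s_i(U(\zeta))\big).$$
For $v\in S_p$ the parents' series are bounded by $b$, so all inputs lie in $E_\rho$. Also $|\zeta|^{w(\alpha)}\le\Lambda\rho^{|\alpha|}$ by the choice of $N$. The sum therefore converges uniformly and has modulus at most $\Lambda\eta$. By (3),
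$$|U_i|\le(L-1)\,2\Lambda\eta L^{k-1}+\Lambda\eta\le2\Lambda\eta L^k.$$
By (2), $U_i(1)=u_i(v)$.

Since $U(0)=0$, the Taylor series of $U_i$ is obtained by formal substitution, and finitely many terms contribute to each power of $\zeta$. The Taylor coefficients of $F_i$ and $\chi_\alpha\circ s_i$ are real and independent of $v$. Moreover, $F_i(0)=0$, and $v_{i,\alpha}\zeta^{w(\alpha)}$ has slope one. Hence $U_i$ has slope $2^j$, which proves the claim.

*Step 3: truncation.* Let $Q_{x,i}=\sum_{a\le25}W_a$, where the $W_a$ are the coefficients of $U_i$. Its weighted degree is at most $D$. This gives both the degree bound and the restriction on the variables. On $S_p$ we have $|W_a|\le\Gamma\Lambda^{-a}\le\Lambda^{-a}$. Thus $|u_i-Q_{x,i}|\le\Lambda^{-25}\le1/T$ and $|Q_{x,i}|\le1$ on $S_p$.

Finally, let $\|v\|\le\eta$. By (4), $\lambda v\in S_p$ for all complex $|\lambda|\le L^{-H}$. The polynomial $\lambda\mapsto Q_{x,i}(\lambda v)$ has degree at most $D$ and is bounded by one on that disc. The maximum principle for $\lambda^{-D}Q_{x,i}(\lambda v)$ outside the disc gives $|Q_{x,i}(v)|\le L^{HD}$. ∎

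The polynomials depend on the true model, but the algorithm never uses them. They all lie in a space of dimension at most
$$J=\big(1+m(DN)^r\big)^D.\tag{8}$$
Write $v^t=\psi^t-\phi$ and $e_t=\|u(x^t,v^t)\|_\infty$. Put $G=L^{HD}$ and $q=21J\log(1+T^2JG^2)$.

**Lemma 7.2 (Cumulative discrepancy).** *On the event of Lemma 5.1, any choices $\psi^t\in\mathcal C_t$ satisfy $\sum_{t>T_0}e_t\le7\beta q\sqrt T$.*

*Proof.* Fix $\epsilon\in[T^{-1/2},\eta]$ and take $\lfloor\beta/\epsilon^2\rfloor+1$ empty lists. Go through the steps with $e_t>\epsilon$ in order. Append each $t$ to a list whose current members $s$ satisfy
$$\sum_s\|u(x^s,v^t)\|_\infty^2\le\epsilon^2.\tag{9}$$
Such a list exists because $\mathcal E_t(\psi^t)\le\beta$. We show that every list has length at most $q$.

Fix a list, of length $K$. For each member $t$, choose a node $i_t$ of least level with $|u_{i_t}(x^t,v^t)|>\epsilon$. Let $p_t$ be its level. Then $v^t\in S_{p_t}(x^t)$ by minimality, and $v^t\in S_{p_s}(x^s)$ for all earlier members $s$ by (9). By Lemma 7.1, the matrix $A_{st}=Q_{x^s,i_s}(v^t)$, indexed by the list, satisfies
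$$|A_{tt}|\ge\epsilon-1/T\ge\epsilon/2,\qquad\sum_{s<t}A_{st}^2\le2\epsilon^2+2/T\le4\epsilon^2.$$

The matrix has rank at most $J$ and entries bounded by $G$. Among its square submatrices of order $\operatorname{rank}A$, choose one with largest absolute determinant. By Cramer's rule, each row of $A$ is a combination of the chosen rows with coefficients in $[-1,1]$. Hence $A_{st}=\langle\mathbf a_s,\mathbf b_t\rangle$ for vectors in $\mathbb R^J$ with $\|\mathbf a_s\|_\infty\le1$ and $\|\mathbf b_t\|_\infty\le G$.

Let $\lambda=\epsilon^2/(JG^2)$ and $V_t=\lambda I+\sum_{s<t}\mathbf a_s\mathbf a_s^\top$. Then $\mathbf b_t^\top V_t\mathbf b_t\le5\epsilon^2$, so Cauchy–Schwarz gives $\mathbf a_t^\top V_t^{-1}\mathbf a_t\ge1/20$. Each member therefore multiplies the determinant by at least $21/20$. Bounding the final determinant through its trace gives
$$(21/20)^K\le(1+K/\lambda)^J\le(1+T^2JG^2)^J.$$
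Thus $K\le q$, and $\#\{t:e_t>\epsilon\}\le2\beta q/\epsilon^2$. Since $e_t\le2$,
$$\sum_te_t=\int_0^2\#\{t:e_t>\epsilon\}\,d\epsilon\le\sqrt T+2\beta q\sqrt T+4\beta q/\eta^2\le7\beta q\sqrt T.\qquad∎$$

**Theorem 7.3.** *Let Assumptions 4.1–4.3 hold. There is a constant $C_0\ge1$, depending only on $(r,\rho,M,\sigma)$, such that for every $T\ge3$, with probability at least $1-2/T$, Algorithm 1 satisfies*
$$R_T\le B_T:=\sqrt T\,(m+\log T)^{\exp(C_0(1+H/\log T))}.$$

*Proof.* If $T<\max\{m,T_1\}$, the bound follows from $R_T\le2T$. Otherwise, work on the event of Lemma 5.1. For $t>T_0$, optimism and (6) give
$$z_m(x^t,\psi^t)\le z_m(x^*,\phi^\circ)\le f(x^*)+1/T.$$
So $f(x^t)-f(x^*)\le e_t+1/T$, and Lemma 7.2 yields
$$R_T\le2T_0+1+\sum_{t>T_0}e_t\le12\beta q\sqrt T.\tag{10}$$
By (5), (8) and $N\le C\log T$, we have $12\beta q\le(m+\log T)^{CD^2}$. Now apply (7). ∎

**Corollary 7.4.** *On the same event, the best iterate is within $B_T/T$ of the optimum, and the following hold.*

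*(a) If $T\ge e^{aH}$ for a fixed $a>0$, then $R_T\le(m+\log T)^{C_a}\sqrt T$, where $C_a=e^{C_0(1+1/a)}$.*

*(b) For all $m,T\ge3$, we have $R_T\le e^{Cm/\log m}+\sqrt T\,e^{C(\log T)^{2/3}}$.*

*Proof.* Only (b) needs an argument. If $\log T\le2C_0m/\log m$, use $R_T\le2T$. Otherwise, the exponent in $B_T$ is at most $e^{C_0}\sqrt m$, and $m\le C(\log T)^{6/5}$. Hence $\sqrt m\log(m+\log T)\le C(\log T)^{2/3}$. ∎

## 8 Lower bounds

Fix $\mathcal X=[-1,1]$, $r=1$, $\rho^8=2$, $M=5$ and standard Gaussian noise, so that all constants are absolute. Define
$$\mathfrak R_T(m)=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\phi\in\mathcal F}\ \mathbb ER_T.$$
A problem specifies a graph with at most $m$ nodes, its white boxes and the set $\mathcal F$. The *burn-in* is the least $T'\ge3$ such that $\mathfrak R_T(m)\le T/200$ for all $T\ge T'$.

All black boxes in this section lie in the unit ball of the squared exponential RKHS. All white boxes are polynomials of degree at most three in at most three inputs, bounded by $5$ on $E_2$.

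Consider a random model $\phi^\theta$ with objective $f^\theta$. The *signal* of a step is the vector of noiseless values of those observations that are black-box outputs or their descendants.

**Lemma 8.1.** *Suppose that*

*(i) for every choice of queries in a step, $\mathbb E_\theta\|\mathrm{signal}\|_2^2\le1/(4T)$;*

*(ii) for every $x$, $\mathbb P_\theta\big(f^\theta(x)-\min f^\theta<\Delta\big)\le1/2$.*

*Then every algorithm has $\mathbb ER_T\ge\Delta T/4$ for some $\theta$.*

*Proof.* Let $P^\theta$ be the law of the interaction. Let $P^0$ be its law when the signal is replaced by zero, which does not depend on $\theta$. The chain rule and (i) give $\mathbb E_\theta\mathrm{KL}(P^0\|P^\theta)\le1/8$. By Pinsker's inequality, the mean total variation distance is at most $1/4$.

Consider the fraction of steps with regret below $\Delta$ for $f^\theta$. Averaged over $\theta$, its mean is at most $1/2$ under $P^0$ by (ii). It is therefore at most $3/4$ under $P^\theta$. ∎

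Let $h$ be the least integer for which $\delta=2^{-h}$ satisfies $\delta^2\le1/(16mT)$. Then $h+1\le C\log(mT)$. Call a value *quiet* if its modulus is at most $\delta$. A step has at most $2m$ observations, so quiet values contribute at most $1/(8T)$ to (i).

We use three white-box constructions.

- **Folding.** Let $\omega_1=x$ and $\omega_{j+1}=4\omega_j^3-3\omega_j$. This map sends each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. By backward induction, for every $\theta\in\{\pm1\}^d$ some $x$ has $\theta_j\omega_j\ge\frac12$ for all $j\le d$.
- **Quiet squaring.** For $|a|\le1$, one squaring followed by $h$ doublings turns $\delta a$ into $\delta a^2$. All $h+1$ nodes are quiet.
- **Saturation.** Applying $w\mapsto2w-w^2$ a total of $p$ times to $w\in[0,1]$ gives $1-(1-w)^{2^p}$. This lies between $1-e^{-2^pw}$ and $\min\{1,2^pw\}$.

**Theorem 8.2.** *There are $c,C>0$ such that, for all large $m$ and $3\le T\le e^{cm}$,*
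$$\frac1{160}\min\Big\{T,\sqrt T\,m^{\exp(cm/\log T)}\Big\}\le\mathfrak R_T(m)\le\min\Big\{2T,\sqrt T\,m^{\exp(Cm/\log T)}\Big\}.$$
*The burn-in is $e^{\Theta(m/\log m)}$.*

*Proof.* The upper bounds follow from Theorem 7.3 and Corollary 7.4(b), since the failure event contributes at most $4$ to the expected regret.

*Construction.* Put $d=\lfloor m/10\rfloor$ and
$$k_1=\Big\lfloor\frac m{2(h+1)}\Big\rfloor-1,\qquad k_2=\Big\lfloor\log_2\frac d{16}\Big\rfloor,\qquad k=\min\{k_1,k_2\}.$$
In this proof $D$ denotes $2^k$. For large $m$ and small $c$, we have $k\ge10$ and $k_1\ge c'm/\log(mT)$.

Let $\epsilon\le1$ be the largest power of two with $24T\epsilon^2\le(d/(4D))^D$. Then $\epsilon\ge\delta$, and
$$\epsilon\ge\tfrac1{10}\min\big\{1,(d/(4D))^{D/2}/\sqrt T\big\}.\tag{11}$$

Draw $\theta$ uniformly from $\{\pm1\}^d$. The black boxes are $\phi_j^\theta(s)=\delta\theta_je^{-s^2/2}$, and each receives the constant input $0$. With $d$ folding nodes and $d$ partial sums, the network computes $\delta a$, where
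$$a=\frac1d\sum_{j\le d}\theta_j\omega_j.$$
It then applies $k$ quiet squarings, $p=h+D+\log_2\epsilon$ saturations, and a change of sign. The number of nodes is at most $3d+(k+1)(h+1)+D+1\le m$. The input to the saturations is $w=\delta a^D$, and $2^pw=\epsilon(2a)^D$.

*Condition (i).* All separate evaluations are quiet, as are all signal nodes before the saturations. The squares of the remaining nodes sum to at most $3\epsilon^2(2a)^{2D}$, by a geometric series. Khintchine's inequality gives
$$\mathbb E_\theta a^{2D}\le(2D-1)!!\,d^{-D}\le(D/d)^D.$$
These nodes thus contribute at most $3\epsilon^2(4D/d)^D\le1/(8T)$.

*Condition (ii).* Some $x$ has $a\ge1/2$, so $\min f^\theta\le-(1-e^{-\epsilon})\le-\epsilon/2$. If $|a|\le1/4$, then $f^\theta(x)\ge-\epsilon/4$. For fixed $x$, Chebyshev's inequality gives $\mathbb P_\theta(|a|>1/4)\le16/d\le1/2$. So (ii) holds with $\Delta=\epsilon/4$, and $\mathfrak R_T(m)\ge\epsilon T/16$.

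*Evaluating (11).* If $k=k_2$, then $(d/(4D))^{D/2}\ge2^{d/32}\ge\sqrt T$ for small $c$. This gives $\mathfrak R_T(m)\ge T/160$.

Otherwise $k=k_1\le\log_2m$. For large $m$ this forces $T\ge m$, so $k\ge c'm/(2\log T)$. Moreover,
$$(d/(4D))^{D/2}\ge m^{\sqrt D/5}\ge m^{2^{k/4}}.$$
For the first inequality, use $d/(4D)\ge m^{2/5}$ when $D\le\sqrt m$, and $2^D\ge m^{\sqrt D}$ otherwise. The second holds because $k\ge10$. This proves the lower bound after decreasing $c$.

Finally, if $\log T\le cm/\log m$, then $\exp(cm/\log T)\ge m$ and the lower bound equals $T/160$. This gives the lower bound on the burn-in. ∎

**Theorem 8.3.** *For all large $m$, the minimax regret under restricted feedback is bounded below as follows.*

*(a) With separate evaluations only, it is at least $\frac14\min\{T,2^{m-4}\sqrt T\}$ for every $T$.*

*(b) With separate evaluations and noisy values of $f(x^t)$, it is at least $T/16$ for $T\le e^{cm}$.*

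*(c) With run measurements only, it is at least $T/16$ for $T\le e^{cm}$.*

*Proof.* (a) Let $\theta$ be a uniform sign and $\delta_0=\min\{2^{3-m},1/(2\sqrt T)\}$. Feed the constant $0$ to the black box $\delta_0\theta e^{-s^2/2}$, double the result $m-3$ times, and multiply by $x$. Then $f^\theta(x)=\theta\Delta x$ with $\Delta=2^{m-3}\delta_0$. Both conditions of Lemma 8.1 hold with this $\Delta$.

(b) Compute $\delta a$ as in Theorem 8.2, and let $D=2^{k_2}$. Apply $h$ doublings, $k_2$ ordinary squarings, $D$ saturations and a change of sign. For small $c$ this takes at most $m$ nodes. All observed values except the output are quiet. The output has mean square at most $\mathbb E_\theta(2a)^{2D}\le4^{-D}\le1/(8T)$. Condition (ii) holds as before, with $\Delta=1/4$.

(c) Keep $d$, $\theta$ and the folding nodes, but take $\phi_j^\theta(s)=\theta_jse^{-s^2/2}$. Set $w_0=\delta$ and
$$w_j=\tfrac12\big(w_{j-1}+\omega_j\phi_j^\theta(w_{j-1})\big)=\tfrac12w_{j-1}\big(1+\theta_j\omega_je^{-w_{j-1}^2/2}\big).$$
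All these values are quiet, and $w_j\ge0$. For fixed $x$, independence of the signs gives $\mathbb E_\theta w_d=\delta2^{-d}$. If $\theta_j\omega_j\ge1/2$ for all $j$, then $w_d\ge\delta2^{-d/2}$.

Apply $h+\lceil d/2\rceil$ saturations to $w_d$ and change the sign. For small $c$ the network has at most $m$ nodes, and $\min f^\theta\le-1/2$. At any fixed $x$, each added node has modulus at most one and mean modulus at most $2^{1-d/2}$. Since $m2^{1-d/2}\le1/(8T)$, condition (i) holds. Markov's inequality gives (ii) with $\Delta=1/4$. ∎

Part (a) applies to the algorithm of [1]. No sharper analysis of that algorithm can remove its exponential factor.

## 9 Extension to the Constrained Case

Let the constraints be $g_k(x)=z_{i_k}(x,\phi)\le0$, where the $i_k$ are nodes of the same network. Following [1], we impose them optimistically. Add the conditions $z_{i_k}(x,\psi)\le1/T$ to the minimization in Algorithm 1, and declare infeasibility if no pair satisfies them.

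**Theorem 9.1.** *Let Assumptions 4.1–4.3 hold and $T\ge\max\{m,T_1\}$. With probability at least $1-2/T$, the following hold.*

*(a) If the problem is feasible, with optimum $x^*$, infeasibility is never declared. Both $\sum_t[f(x^t)-f(x^*)]^+$ and $\sum_t\max_k[g_k(x^t)]^+$ are at most $B_T$.*

*(b) If $\min_x\max_kg_k(x)>B_T/T$, infeasibility is declared by step $T$.*

*Proof.* Work on the event of Lemma 5.1. Whenever the auxiliary problem has a solution, $\max_kg_k(x^t)\le e_t+1/T$. If this happens at every step, the estimate in (10) gives $\sum_t\max_k[g_k(x^t)]^+\le B_T$. This contradicts the hypothesis of (b).

In case (a), the pair $(x^*,\phi^\circ)$ is always admissible by (6). So the auxiliary problem always has a solution, and $f(x^t)-f(x^*)\le e_t+1/T$. Summing as in (10) finishes the proof. ∎

## 10 Discussion on Special Cases

### 10.1 Few unknown parameters

With linear kernels and few black boxes, $\mathcal F$ lies in a space of small dimension. The burn-in is then shorter, but it is superpolynomial even for a single parameter.

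**Theorem 10.1.** *Let $m$ be large and $1\le P\le m/\log^2m$. Restrict the problems in the definition of $\mathfrak R_T(m)$ to those in which $\mathcal F$ lies in a linear space of dimension $P$. Then the burn-in is $e^{\Theta(\sqrt{Pm})}$.*

*Proof.* On a $P$-dimensional space, the polynomials of degree at most $D$ span at most $(D+1)^P$ dimensions. Lemma 7.2 therefore holds with $J=(D+1)^P$, and (10) gives
$$R_T\le\sqrt T(m+\log T)^C\exp\big(CP(1+m/\log T)\big).$$
For $\log T\ge C'\sqrt{Pm}$ with $C'$ large, this is at most $T^{3/4}(\log T)^{C}$. The upper bound follows.

For the lower bound, let $\log T\le c\sqrt{Pm}$, and set
$$k=\big\lceil\log_2(4P)+(2/P)\log_2(24T)\big\rceil,\qquad D=2^k.$$
Draw $\theta$ uniformly from $[-1,1]^P$. Feed the constant $1$ to the black boxes $\phi_j^\theta(s)=\delta\theta_js$, and let $\gamma_j=\omega_{1+(j-1)k}$.

The $k$-th iterate of the folding map sends $\cos t$ to $\cos3^kt$. So every point of $[-1,1]$ lies in an interval of length at most $\pi3^{-k}$ that this iterate maps onto $[-1,1]$. By backward induction, some $x$ has $|\gamma_j-\theta_j|\le\pi3^{-k}$ for all $j$.

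Starting from $\delta^2$, subtract the terms $(\delta\gamma_j-\delta\theta_j)^2/(4P)$ one at a time. This gives $\delta^2a$ through quiet nodes, where
$$a=1-\frac1{4P}\sum_j(\gamma_j-\theta_j)^2\in[0,1].$$
Apply $h$ doublings, $k$ quiet squarings, $h$ more doublings and a change of sign. Then $f^\theta=-a^D$. The number of nodes is at most
$$Pk+2P+(k+2)(h+1)+2\le C\big(P\log m+\log^2m+\log m\log T+(\log T)^2/P\big).$$
This is at most $m$ for small $c$ and large $m$, since $\log T\le cm/\log m$.

Only the last $h+1$ signal nodes can fail to be quiet, and their squares sum to at most $3a^{2D}$. For fixed $x$,
$$\mathbb E_\theta a^{2D}\le\prod_j\mathbb Ee^{-D(\gamma_j-\theta_j)^2/(2P)}\le(2P/D)^{P/2}\le\frac1{24T}.$$
So (i) holds. Also $\max_xa^D\ge1-D\pi^29^{-k}/4\ge1/2$, and Markov's inequality gives (ii) with $\Delta=1/4$. The regret is therefore at least $T/16$. ∎

### 10.2 Matérn kernels

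One black box of finite smoothness is enough to restore the exponential burn-in.

**Proposition 10.2.** *Fix $\nu>0$, and allow one black box in the unit ball of the Matérn-$\nu$ RKHS on $\mathbb R$. For all large $m$ and $T\le e^{c_\nu m}$, the minimax regret is at least $T/4$, even with both kinds of data.*

*Proof.* Let $\Psi$ be smooth and supported in $[-1,1]$, with $0\le\Psi\le\Psi(0)=1$. Draw $\theta$ uniformly from $[-1,1]$, and put
$$\phi^\theta(x)=2^{-p}\Psi\big(8mT(x-\theta)\big).$$
The RKHS norm is equivalent to the Sobolev norm of order $\nu+1/2$, so $\phi^\theta$ has norm at most $C_\nu2^{-p}(8mT)^\nu$. For small $c_\nu$, this is at most one with $p=m-2$.

Double the output $p$ times and change the sign. Each of the $m+1$ observed values has modulus at most one, and is nonzero with probability at most $1/(8mT)$. Lemma 8.1 applies with $\Delta=1$. ∎

## 11 Conclusion

For nested grey-box functions with analytic elements, separate evaluations and run measurements complement each other. The first make the model error small, and the second reveal where it is amplified. Either alone leaves an exponential burn-in. Together they give a burn-in of $e^{\Theta(m/\log m)}$, after which the regret is $T^{1/2+o(1)}$ uniformly in $m$. Our upper bound assumes that every node is measured. It remains open how the cost grows when only some nodes carry sensors, and what can be achieved with limited computation.

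## References

1. W. Xu, Y. Jiang, B. Svetozarevic, C. N. Jones. Bayesian optimization of expensive nested grey-box functions. arXiv:2306.05150, 2023.
2. R. Astudillo, P. I. Frazier. Bayesian optimization of function networks. NeurIPS, 2021.
3. P. Buathong, J. Wan, R. Astudillo, S. Daulton, M. Balandat, P. I. Frazier. Bayesian optimization of function networks with partial evaluations. ICML, 2024.
4. S. Kusakawa et al. Bayesian optimization for cascade-type multistage processes. arXiv:2111.08330.
5. S. Sussex, A. Makarova, A. Krause. Model-based causal Bayesian optimization. ICLR, 2023.
6. Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, A. Tajer. Causal bandits with general causal models and interventions. arXiv:2403.00233.
7. B. Varici, K. Shanmugam, P. Sattigeri, A. Tajer. Causal bandits for linear structural equation models. arXiv:2208.12764.
8. S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
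9. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
10. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74, 2008.
11. B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
12. N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
13. M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
14. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 2006.
15. L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
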